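# DILATED CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every real nonsingular matrix $A$ we construct a three-term conjugate gradient method that acts on four copies of the unknown, takes a fixed number of products with $A$ and $A^T$ per step, and solves no auxiliary system. With suitable parameters, and in exact arithmetic, it reduces the residual by a factor $\varepsilon$ in $O(\nu\log(2\nu/\varepsilon))$ steps. Here $\nu$ is determined by the field of values and the smallest singular value of $A$, and lies between constant multiples of $\sqrt\kappa$ and $\kappa$, where $\kappa$ is the condition number. If $\nu\ge100$ and $\varepsilon\le1/\nu$, no algorithm based on such products is faster by more than an absolute constant factor, in the worst case over the matrices obeying the same two bounds. A restarted form needs no information about $A$, at an added cost of $O(\nu\log^4 2\nu)$ products.

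**Key words.** conjugate gradient, nonsymmetric, indefinite, field of values, complexity

**AMS(MOS) subject classification.** 65F10

## 1. Introduction.

Faber and Manteuffel showed that very few matrices admit an optimal short recursion on their own Krylov spaces [13], and that replacing the inner product by a definite bilinear form admits no others [14]. They concluded that the system must first be transformed, so that it has collinear spectrum and is normal in a form with which one can compute. For nonnormal matrices, the general transformations listed in [14, § 4] are of two kinds. Normal equations always apply, but they square the condition number $\kappa$. The method of Concus and Golub [9] and Widlund [17] needs a definite symmetric part and an exact solve with it at every step.

In this paper we give a third transformation, which we call a dilation. It applies to every real nonsingular matrix, whether definite or not, and it inverts nothing. Its conjugate gradient method is governed by a number $\nu(A)$, defined in (14), with $\sqrt{\kappa/2}\le\nu(A)\le4\kappa$. For example, $\nu$ is of order $\sqrt\kappa$ for the usual discrete convection-diffusion operators, even with a fixed indefinite reaction term. We also prove that no better transformation exists, in the following sense. If $\nu\ge100$ and the tolerance is at most $1/\nu$, then the method is within an absolute constant factor of the best worst-case algorithm that uses products with $A$ and $A^T$ and is told the field of values and the smallest singular value. That algorithm may be randomized and may have unlimited storage. All results assume exact arithmetic.

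In § 2 we treat definite matrices, where two copies of the unknown suffice. The result is a three-term orthogonal error method that needs only a preconditioner lying below the symmetric part. In § 3 we construct the general dilation and bound its singular values. In § 4 we prove the lower bound, and in § 5 we remove the parameters. In § 6 we give examples and list the limitations.

The order of the bound was known for particular classes. The symmetric case is classical. If only $\kappa$ is given, the normal equations are optimal (Dereziński, Epperly and Meyer [11]). For definite matrices with separate bounds on the symmetric and skew parts, the rate of § 2 is reached by accelerated iterations with prescribed coefficients [6], [7]. For algorithms without the transpose on normal matrices, see [5]. We know of no earlier conjugate gradient method with these rates for nonsymmetric matrices, nor of matching bounds for a general field of values and smallest singular value.

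Several ideas are borrowed. The doubled operator of § 2 appears in the accelerated flow of Chen and Wei [6, (1.8)]; we add a form in which it is normal. Using the difference of a matrix and its preconditioner as an inner product is due to Bramble and Pasciak [3]. The method of § 3 is an algebraic relative of first-order system least squares [4]. In § 4 we use inscribed ellipses, as is done for polynomial inequalities on convex sets [16], and a simulation argument from [8], [11].

## 2. A doubled system for definite matrices.

Throughout, $A$ is real and nonsingular of order $N$, and we solve $A\mathbf x=\mathbf b$ with $\mathbf b$ real and initial guess zero. We write

$$H=\tfrac12(A+A^T),\qquad S=\tfrac12(A-A^T),\qquad G=-iS,$$

so that $H$ and $G$ are Hermitian and $A=H+iG$. Inequalities between Hermitian matrices refer to their quadratic forms, and $\|\mathbf z\|_P^2=\langle P\mathbf z,\mathbf z\rangle$. The field of values $F(A)=\{\langle A\mathbf z,\mathbf z\rangle:\mathbf z\in C^N,\ \|\mathbf z\|=1\}$ is compact, convex, and symmetric about the real axis.

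We recall some terms from [14]. Let $0\notin F(B)$. The orthogonal error method for $\mathcal A\mathbf y=\mathbf f$ chooses $\mathbf y_k$ in the Krylov space $V_k$ of $\mathcal A$ and $\mathbf f$ so that $\langle B(\mathbf y-\mathbf y_k),\mathbf z\rangle=0$ for all $\mathbf z\in V_k$. If $(B\mathcal AB^{-1})^*$ is a polynomial of degree one in $\mathcal A$, then a three-term recursion suffices [14, Lemma 2]. This is written $\mathcal A\in OE(3,B)$.

In this section only, suppose we have a symmetric positive definite preconditioner $M<H$. Put $E=H-M$, and on pairs $\mathbf y=(\mathbf u,\mathbf v)$ define

$$B_0=\begin{pmatrix}E&0\\0&M\end{pmatrix},\qquad B=\begin{pmatrix}E&-E\\E&M+S\end{pmatrix},\qquad \mathcal A=B_0^{-1}B,\qquad \mathbf f=\begin{pmatrix}\mathbf 0\\M^{-1}\mathbf b\end{pmatrix}.\tag{1}$$

The solution of $\mathcal A\mathbf y=\mathbf f$ is $(\mathbf x,\mathbf x)$. The form $B$ is definite, because its symmetric part is $B_0$. Although $B_0$ contains $E$, no solve with $E$ occurs:

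$$\mathcal A(\mathbf u,\mathbf v)=\bigl(\mathbf u-\mathbf v,\ \mathbf v+M^{-1}(E\mathbf u+S\mathbf v)\bigr).$$

**THEOREM 1.** *Let $0<M<H\le\kappa_HM$ and $\pm G\le\kappa_SM$. Put $R=\sqrt{\kappa_H-1}+\kappa_S$ and $\sinh\gamma=1/R$. Then $\mathcal A\in OE(3,B)$, and for $k\ge1$ the orthogonal error iterates satisfy*

$$\bigl(\|\mathbf x-\mathbf u_k\|_E^2+\|\mathbf x-\mathbf v_k\|_M^2\bigr)^{1/2}\le\frac{2\|\mathbf x\|_H}{\sinh k\gamma}.$$

*If $S=0$, then $\mathbf u_{2k}=\mathbf v_{2k}$ is the $k$th preconditioned conjugate gradient iterate for $A\mathbf x=\mathbf b$.*

*Proof.* Let $[\cdot,\cdot]=\langle B_0\cdot,\cdot\rangle$. Since $B-B_0$ is skew, $\mathcal A-I$ is skew-adjoint in this inner product. Hence $(B\mathcal AB^{-1})^*=B_0^{-1}\mathcal A^*B_0=2I-\mathcal A$, which gives the first claim. Also

$$|[(\mathcal A-I)\mathbf y,\mathbf y]|\le2\|\mathbf u\|_E\|\mathbf v\|_E+\kappa_S\|\mathbf v\|_M^2\le R\,[\mathbf y,\mathbf y],$$

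so the spectrum of $\mathcal A$ lies in $1+i[-R,R]$.

Let $\mathbf e_k=\mathbf y-\mathbf y_k$, and let $p$ be a real polynomial of degree at most $k$ with $p(0)=1$. Then $\mathbf e_k-p(\mathcal A)\mathbf e_0\in V_k$, so

$$[\mathbf e_k,\mathbf e_k]=[\mathcal A\mathbf e_k,\mathbf e_k]=[\mathcal A\mathbf e_k,p(\mathcal A)\mathbf e_0]=[\mathbf e_k,(2I-\mathcal A)p(\mathcal A)\mathbf e_0].$$

With $\zeta=(\lambda-1)/(iR)$ and the Chebyshev polynomials $T_j$, choose $p$ by

$$(2-\lambda)p(\lambda)=\frac{T_k(\zeta)}{T_k(i/R)}+\frac{T_{k+1}(\zeta)}{T_{k+1}(i/R)}.$$

The right side is a real polynomial in $\lambda$ that equals $2$ at $\lambda=0$ and vanishes at $\lambda=2$. On the spectrum it is at most $2/\sinh k\gamma$ in modulus, because $|T_j(i/R)|\ge\sinh j\gamma$. The bound follows, since $[\mathbf e_0,\mathbf e_0]=\|\mathbf x\|_H^2$.

If $S=0$, then $V_{2k}=W_k\times W_k$, where $W_k$ is the Krylov space of $M^{-1}H$ and $M^{-1}\mathbf b$. The first block of the orthogonality condition forces $\mathbf u_{2k}=\mathbf v_{2k}$. The second then says that $\mathbf b-H\mathbf v_{2k}\perp W_k$. □

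The iterates are computed by the recursion of Concus, Golub and Widlund [15, § 9.6], applied to $B\mathbf y=(\mathbf 0,\mathbf b)$. If the products of $B_0$ with the residual and the direction vector are carried along, a step costs one product with $A$, one with $A^T$, and one solve with $M$. In the limiting case $M=H$, the first component drops out of the form and the method of [9], [17] remains. Thus (1) joins that method to the preconditioned conjugate gradient method [10]. Unlike flexible variants with inexact solves [12], it keeps exact orthogonality.

## 3. The dilated method.

For a general matrix we shift $A$ and split it into three rotated positive definite parts. Let $a$ and $L$ be the smallest and largest eigenvalues of $H$. Let $\sigma=\sigma_1\le\cdots\le\sigma_N$ be the singular values of $A$, so that $\kappa=\sigma_N/\sigma$. We make the following definition.

A triple $(\tau,t,\theta)$ with $\tau>0$, $t>0$ and $0\le\theta<1$ is *admissible* if every point $\xi+i\eta$ of $F(A)$ satisfies

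$$\xi+\tau>0,\qquad|\eta|<t\bigl(\tau+\theta(\xi+\tau)\bigr).\tag{2}$$

Admissible triples exist for every $A$. Given one, put $H_\tau=H+\tau I$ and

$$P_0=(1-\theta)H_\tau,\qquad P_\pm=\tfrac12\bigl(\tau I+\theta H_\tau\pm G/t\bigr),\qquad c_0=1,\qquad c_\pm=1\pm it.$$

By (2), the three matrices $P_j$ are positive definite. Summing over $j\in\{0,+,-\}$ gives

$$\sum P_j=H+2\tau I,\qquad\sum c_jP_j=A+2\tau I,\qquad\Bigl\|\sum|c_j|^2P_j\Bigr\|=\frac{\Lambda^2}{\tau},\tag{3}$$

where

$$\Lambda^2=\tau^2(1+t^2)+(1+\theta t^2)\,\tau(L+\tau).\tag{4}$$

The unknown is now $\mathbf y=(\mathbf v,\mathbf w_0,\mathbf w_+,\mathbf w_-)$. We use the inner product $[\cdot,\cdot]$ with matrix $B=\operatorname{diag}(\tau I,P_0,P_+,P_-)$, and write $\|\cdot\|_B$ for its norm. The *dilation* of $A$ is the operator

$$D\mathbf y=\Bigl(\frac1\tau\sum c_jP_j\mathbf w_j-2\mathbf v,\ \ \bigl(\bar c_j(\mathbf w_j-\mathbf v)\bigr)_j\Bigr).\tag{5}$$

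By (3), the vector $(\mathbf x,\mathbf x,\mathbf x,\mathbf x)$ solves $D\mathbf y=\mathbf f$ with $\mathbf f=(\mathbf b/\tau,\mathbf 0,\mathbf 0,\mathbf 0)$. Expanding $[D\mathbf y,\mathbf y']$ shows that the adjoint of $D$ is

$$D^\dagger\mathbf y=\Bigl(-\frac1\tau\sum c_jP_j\mathbf w_j-2\mathbf v,\ \ \bigl(c_j\mathbf w_j+\bar c_j\mathbf v\bigr)_j\Bigr).\tag{6}$$

Notice that (6) contains no inverse of any $P_j$. This is what makes the form computable.

The next lemma shows that $\tau D$ retains the small singular values of $A$, up to a constant, while $\|A\|$ is replaced by $\Lambda$.

**LEMMA 2.** *Let $\delta_1\le\delta_2\le\cdots$ be the singular values of $D$ with respect to $[\cdot,\cdot]$. Then*

$$\|D\|_B\le\frac{3\Lambda}{\tau},\qquad\delta_k\ge\frac1{3(1+\tau/\sigma_k)}\quad(1\le k\le N).\tag{7}$$

*Moreover, for every $\mathbf y=(\mathbf v,\mathbf w_0,\mathbf w_+,\mathbf w_-)$ and every $\mathbf z\in C^N$,*

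$$|\langle A\mathbf v,\mathbf z\rangle|\le\|D\mathbf y\|_B\,\|\mathbf z\|_{H+3\tau I}.\tag{8}$$

*Proof.* Let $C\mathbf v=(\bar c_j\mathbf v)_j$, regarded as a map from the first block to the other three. Its adjoint is $C^\dagger\mathbf w=\tau^{-1}\sum c_jP_j\mathbf w_j$, and its norm is $\Lambda/\tau$ by (3). We have

$$D=\begin{pmatrix}-2I&0\\0&\operatorname{diag}(\bar c_jI)\end{pmatrix}+\begin{pmatrix}0&C^\dagger\\-C&0\end{pmatrix}.$$

Since $1\le|c_j|\le\Lambda/\tau$, the first bound in (7) follows. The second summand is skew-adjoint and $\operatorname{Re}c_j=1$. Therefore

$$\operatorname{Re}[D\mathbf y,\mathbf y]=\|\mathbf y\|_B^2-3\tau\|\mathbf v\|^2.\tag{9}$$

Write $D\mathbf y=(\mathbf h,\mathbf h_0,\mathbf h_+,\mathbf h_-)$. From (3) and (5),

$$A\mathbf v=\tau\mathbf h-\sum(c_j/\bar c_j)P_j\mathbf h_j.$$

Taking the inner product with $\mathbf z$, and using the Cauchy–Schwarz inequality with $\tau I+\sum P_j=H+3\tau I$, gives (8).

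Now let $\mathbf v$ be orthogonal to the right singular vectors of $A$ for $\sigma_1,\dots,\sigma_{k-1}$, and take $\mathbf z=A^{-T}\mathbf v$. Then $\|\mathbf z\|\le\|\mathbf v\|/\sigma_k$ and $\langle H\mathbf z,\mathbf z\rangle=\operatorname{Re}\langle\mathbf v,\mathbf z\rangle\le\|\mathbf v\|^2/\sigma_k$. With $r=\tau/\sigma_k$, inequality (8) yields

$$\tau\|\mathbf v\|^2\le(r+3r^2)\,\|D\mathbf y\|_B^2 .$$

By (9), $\|\mathbf y\|_B^2\le\|D\mathbf y\|_B\|\mathbf y\|_B+3\tau\|\mathbf v\|^2$. Hence

$$\|\mathbf y\|_B\le\|D\mathbf y\|_B+\sqrt{3\tau}\,\|\mathbf v\|\le\bigl(1+\sqrt{3r+9r^2}\,\bigr)\|D\mathbf y\|_B\le3(1+r)\|D\mathbf y\|_B.$$

This holds on a subspace of codimension $k-1$, so the minimax principle gives the second bound in (7). □

The *dilated method* is the conjugate gradient method for $D^\dagger D\mathbf y=D^\dagger\mathbf f$ in the inner product $[\cdot,\cdot]$. Start with $\mathbf y_0=\mathbf 0$, $\mathbf g_0=\mathbf f$, $\mathbf p_0=\mathbf z_0=D^\dagger\mathbf f$. The general step is

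$$\alpha_n=\frac{[\mathbf z_n,\mathbf z_n]}{[D\mathbf p_n,D\mathbf p_n]},\qquad\mathbf y_{n+1}=\mathbf y_n+\alpha_n\mathbf p_n,\qquad\mathbf g_{n+1}=\mathbf g_n-\alpha_nD\mathbf p_n,\tag{10a}$$

$$\mathbf z_{n+1}=D^\dagger\mathbf g_{n+1},\qquad\mathbf p_{n+1}=\mathbf z_{n+1}+\frac{[\mathbf z_{n+1},\mathbf z_{n+1}]}{[\mathbf z_n,\mathbf z_n]}\,\mathbf p_n.\tag{10b}$$

The approximation to $\mathbf x$ is the first block $\mathbf v_n$ of $\mathbf y_n$. In the notation of [14], $D^\dagger D\in OE(3,D^*BD)$.

Because $P_-=\overline{P_+}$ and $c_-=\bar c_+$, every vector in (10) has real blocks $\mathbf v,\mathbf w_0$ and satisfies $\mathbf w_-=\overline{\mathbf w_+}$. It therefore occupies four real $N$-vectors, and multiplying it by $B$ takes three products with $A$ and three with $A^T$. Once $B\mathbf y$ is known, $D\mathbf y$ and $D^\dagger\mathbf y$ need no further products. If $B\mathbf g_n$ and $B\mathbf p_n$ are updated along with $\mathbf g_n$ and $\mathbf p_n$, a step takes twelve products.

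**THEOREM 3.** *Let $(\tau,t,\theta)$ be admissible, and put $\mu_k=\Lambda(1/\tau+1/\sigma_k)$. The dilated method does not break down, minimizes $\|\mathbf f-D\mathbf y_n\|_B$ over its Krylov space, and finds $\mathbf x$ in at most $4N$ steps. Its residuals satisfy*

$$\|\mathbf b-A\mathbf v_n\|\le3\mu_1\exp\Bigl(-\frac{2n}{9\mu_1}\Bigr)\|\mathbf b\|.\tag{11}$$

*More generally, for $1\le k\le N$ and $n\ge k-1$,*

$$\|\mathbf b-A\mathbf v_n\|\le3\mu_k\prod_{i<k}(9\mu_i)^2\,\exp\Bigl(-\frac{2(n-k+1)}{9\mu_k}\Bigr)\|\mathbf b\|.\tag{12}$$

*Proof.* By Lemma 2, $D^\dagger D$ is self-adjoint and positive definite. The first three claims are therefore standard, and $\|\mathbf g_n\|_B$ is the minimum of $\|p(DD^\dagger)\mathbf f\|_B$ over polynomials $p$ of degree at most $n$ with $p(0)=1$.

As in [1], take for $p$ the product of $\prod_{i<k}(1-\lambda/\delta_i^2)$ and the normalized Chebyshev polynomial of degree $n-k+1$ for $[\delta_k^2,\|D\|_B^2]$. By (7), $\|D\|_B/\delta_i\le9\mu_i$. Hence

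$$\|\mathbf g_n\|_B\le2\prod_{i<k}(9\mu_i)^2\exp\Bigl(-\frac{2(n-k+1)}{9\mu_k}\Bigr)\frac{\|\mathbf b\|}{\sqrt\tau}.$$

Applying (8) to the error $\mathbf y-\mathbf y_n$ gives $\|\mathbf b-A\mathbf v_n\|\le\sqrt{L+3\tau}\,\|\mathbf g_n\|_B$. Finally, (4) gives $L+3\tau\le2\Lambda^2/\tau$, and $\Lambda/\tau\le\mu_k$. This proves (12), and (11) is the case $k=1$. □

## 4. Optimality.

Replacing $A$ by $-A$ if necessary, we assume from now on that $L\ge|a|$. We shall often use the fact that $a\le\sigma$. Put

$$\tau_0=\sigma+|a|,\qquad L_0=L+\tau_0,\tag{13}$$

and define

$$\nu=\nu(A)=\frac1\sigma\inf\bigl\{\Lambda(\tau_0,t,\theta):(\tau_0,t,\theta)\text{ is admissible}\bigr\}.\tag{14}$$

This number depends only on $F(A)$ and $\sigma$, and $\nu\ge1$. Taking $\theta=0$ and letting $t$ decrease to $\|S\|/\tau_0$ gives

$$\nu^2\sigma^2\le\tau_0^2+\tau_0L_0+\|S\|^2.\tag{15}$$

The right side is at most $11\|A\|^2$. In the other direction, any triple in (14) satisfies $L\le\Lambda^2/\tau_0$ and $\|S\|\le t(\tau_0+\theta L_0)\le\Lambda^2/(2\tau_0)$. Thus

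$$\sqrt{\kappa/2}\le\nu\le4\kappa.\tag{16}$$

Let $\mathcal C(A)$ be the class of real matrices, of any order, whose field of values lies in $F(A)$ and whose smallest singular value is at least $\sigma$. We shall show that $\nu$ measures the difficulty of this class. The first step is to see what $F(A)$ must contain when $\nu$ is large.

**LEMMA 4.** *There are numbers $0\le p\le3\sigma$, $\rho\ge0$ and $q\ge0$ such that the possibly degenerate ellipse*

$$f(\varphi)=p+\rho(1-\cos\varphi)+iq\sin\varphi,\qquad\varphi\text{ real},\tag{17}$$

*lies in $F(A)$, and $\nu^2\sigma^2\le2\tau_0L_0+56q^2$.*

*Proof.* Note that $\tau_0\le L_0$. If $F(A)$ has no interior, it is a real or a vertical segment. We then take $p=\max(a,0)$, $\rho=0$, $q=\|S\|$, and use (15).

Otherwise, by symmetry and convexity, the interval $(a,L)$ is interior to $F(A)$. Let

$$d=L-a,\qquad\xi_1=a+\min(\tau_0,d/3),\qquad\xi_2=a+2d/3.$$

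Among the ellipses in $F(A)$ with horizontal axis $[\xi_1,\xi_2]$, take the one with the largest vertical semiaxis $q_0>0$. It touches the boundary of $F(A)$ at a point of the upper half-plane. A supporting line $\eta=\ell(\xi)$ of $F(A)$ at that point is tangent to the ellipse. Hence

$$\ell(\xi_1)\ell(\xi_2)=q_0^2,\qquad|\eta|\le\ell(\xi)\ \text{ on }F(A).\tag{18}$$

Indeed, if the ellipse has center $c$ and horizontal semiaxis $\rho_0$, and $\ell$ has slope $\beta$, then tangency means $\ell(c)^2=\beta^2\rho_0^2+q_0^2$. In particular $\ell\ge0$ on $[a,L]$. We claim that

$$\nu^2\sigma^2\le2\tau_0L_0+14q_0^2.\tag{19}$$

If $\beta\le0$, then $\ell(a)\le3\ell(\xi_2)\le3q_0$. If $\beta>0$ and $d\le3\tau_0$, then $\ell(L)\le3\ell(\xi_1)\le3q_0$. In both cases $\|S\|\le3q_0$, and (19) follows from (15).

Suppose then that $\beta>0$ and $d>3\tau_0$, so that $\xi_1=a+\tau_0$. Let $\alpha=\ell(\xi_1)$. Then $0<\alpha\le q_0$, and $\beta\tau_0\le\alpha$ because $\ell(a)\ge0$. Set $t=2\alpha/\tau_0$ and $\theta=\beta/t\le\frac12$. For $\xi\in[a,L]$ we have

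$$\ell(\xi)=\alpha+\beta(\xi-a-\tau_0)<2\alpha+\beta(\xi+\tau_0)=t\bigl(\tau_0+\theta(\xi+\tau_0)\bigr),$$

so $(\tau_0,t,\theta)$ is admissible. For this triple,

$$\Lambda^2=\tau_0^2+\tau_0L_0+4\alpha^2+2\alpha\beta L_0.$$

Since $\xi_2-\xi_1\ge d/3$, we have $\beta\le3\ell(\xi_2)/d$, and so $\alpha\beta\le3q_0^2/d$ by (18). Also $L_0\le d+2\tau_0\le5d/3$. This proves (19).

It remains to place the left vertex. We have $\xi_1\le a+|a|+\sigma\le3\sigma$. If $\xi_1\ge0$, we keep the ellipse. If $\xi_1<0$, then $0<-\xi_1\le L$, so $-\xi_1\in F(A)$. Averaging the ellipse with this point gives an ellipse in $F(A)$ with $p=0$ and $q=q_0/2$. □

A trigonometric polynomial below may have complex coefficients.

**LEMMA 5.** *Let $\nu\ge100$. There is a trigonometric polynomial $f$ of degree one, mapping the real line into $F(A)$, with a complex zero $\varphi_0$ such that $|\operatorname{Im}\varphi_0|\le33/\nu$. Moreover, the set of $\varphi\in[-\pi,\pi]$ with $|f(\varphi)|<\sigma$ has measure at most $70/\nu$.*

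*Proof.* By Lemma 4, either $q\ge\nu\sigma/11$ or $\tau_0L_0\ge\nu^2\sigma^2/4$.

In the first case take $f$ from (17). The real function $f(iy)=p+\rho(1-\cosh y)-q\sinh y$ is nonnegative at $y=0$ and nonpositive at $y=p/q$. It therefore has a zero in $[0,33/\nu]$. Since $|f(\varphi)|\ge q|\sin\varphi|$, the set in question has measure at most $2\pi\sigma/q\le70/\nu$.

In the second case $(\sigma+L)(\sigma+2L)\ge2500\sigma^2$. Hence $L\ge30\sigma$, $L_0\le9L/4$, and $\sqrt{\tau_0L}\ge\nu\sigma/3$. Take $f(\varphi)=a+(L-a)\sin^2(\varphi/2)$. If $a\le0$, it has a real zero. If $0<a\le\sigma$, it has a zero with

$$|\operatorname{Im}\varphi_0|\le2\sqrt{\sigma/(L-a)}\le4\sigma/\sqrt{\tau_0L}\le12/\nu .$$

With $a'=\max(a,-\sigma)$, the measure of the set is

$$2\int_{a'}^{\sigma}\frac{d\xi}{\sqrt{(\xi-a)(L-\xi)}}\le4\sqrt{2/L}\,\bigl(\sqrt{\sigma-a}-\sqrt{a'-a}\bigr).$$

The last factor is at most $2\sigma/\sqrt{\tau_0}$, both when $|a|\le\sigma$ and when $a<-\sigma$. So the measure is at most $24\sqrt2/\nu$. □

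By an *algorithm* we mean any procedure, possibly randomized, that receives the right-hand side and has access to the matrix only through products of it or its transpose with vectors of its own choosing. Its other work and its storage are unrestricted, and it may depend on $F(A)$, $\sigma$ and $\varepsilon$. We can now state the main result.

**THEOREM 6.** *Let $A$ be real and nonsingular, let $\nu=\nu(A)$, and let $0<\varepsilon<\frac12$.*

(i) *There is one triple with which the dilated method reaches relative residual $\varepsilon$ in at most $\lceil18\nu\log(12\nu/\varepsilon)\rceil$ steps, for every matrix in $\mathcal C(A)$ and every right-hand side.*

(ii) *Let $\nu\ge100$. Suppose an algorithm takes at most $n$ products and reaches relative residual $\varepsilon$ with probability at least $\frac12$, for every matrix in $\mathcal C(A)$ and every right-hand side. Then*

$$n+1\ge\frac{\nu}{313}\log\frac1{2\varepsilon}.$$

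*In particular, if $\nu\ge100$ and $\varepsilon\le1/\nu$, the dilated method is optimal on $\mathcal C(A)$ up to an absolute constant factor.*

*Proof.* For (i), choose a triple in (14) with $\Lambda\le2\nu\sigma$. It is admissible for every matrix in $\mathcal C(A)$, and $\mu_1\le4\nu$ for each of them. Now apply (11).

We prove (ii) in three parts. First we bound the growth of trigonometric polynomials. Next we build a system that is hard for polynomial methods. Last we reduce an arbitrary algorithm to a polynomial method. Put $\Xi=\exp(313(n+1)/\nu)$.

(I) Take $f$ and $\varphi_0$ from Lemma 5, and let $\Sigma=\{\varphi\in[-\pi,\pi]:|f(\varphi)|\ge\sigma\}$. We use the following Remez inequality [2, Thm. 5.1.2]. If a real trigonometric polynomial of degree at most $m$ is bounded by $1$ in modulus on $[-\pi,\pi]$ outside a set of measure at most $s\le\pi/2$, then it is bounded by $e^{4ms}$ on the whole real line. The same holds for a complex polynomial $T$, as we see by considering $\operatorname{Re}(e^{i\psi}T)$ for all real $\psi$.

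By the maximum principle, $|T(\varphi_0)|$ is at most $e^{m|\operatorname{Im}\varphi_0|}$ times the maximum of $|T|$ on the real line. Since $33+4\cdot70=313$, every trigonometric polynomial $T$ of degree at most $n+1$ satisfies

$$|T(\varphi_0)|\le\Xi\max_\Sigma|T|.\tag{20}$$

(II) By (20) and duality in finite dimensions, the functional $T\mapsto T(\varphi_0)/\Xi$ is a convex combination of finitely many functionals $T\mapsto e^{i\psi_j}T(\varphi_j)$ with $\varphi_j\in\Sigma$. Let $\omega_j$ be the weights. Let $A_0=\operatorname{diag}(f(\varphi_j))$ and $\mathbf b_0=(\sqrt{\omega_j})$, and regard them as a real matrix and a real unit vector of twice the order, say $N_0$. The matrix $A_0$ is normal, with eigenvalues $f(\varphi_j)$ and $\overline{f(\varphi_j)}$. Hence $A_0\in\mathcal C(A)$.

Let $W$ be the span of the vectors obtained from $\mathbf b_0$ by at most $n$ products with $A_0$ or $A_0^T$. On the real line, $\bar f$ is also a trigonometric polynomial of degree one. So for $\mathbf x_0\in W$, the complex components of $\mathbf b_0-A_0\mathbf x_0$ are $\sqrt{\omega_j}\,T(\varphi_j)$, where $T=1-fT_1$ and $T_1$ has degree at most $n$. Since $T(\varphi_0)=1$,

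$$\|\mathbf b_0-A_0\mathbf x_0\|\ge\sum\omega_j|T(\varphi_j)|\ge1/\Xi\qquad\text{for all }\mathbf x_0\in W.\tag{21}$$

(III) Let $\hat A$ act on real $N_0\times m$ matrices by $X\mapsto A_0X$, with the Frobenius inner product, and let $\hat{\mathbf b}=\mathbf b_0\mathbf e_1^T$. Let $Q$ be a uniformly distributed orthogonal transformation of this space. We give the algorithm the matrix $Q\hat AQ^T\in\mathcal C(A)$ and the right-hand side $Q\hat{\mathbf b}$, and we condition on its internal randomness.

We reveal $Q$ gradually on a growing subspace $U$, starting from $U=\operatorname{span}\{\hat{\mathbf b}\}$. Given all that has been revealed, the restriction of $Q$ to $U^\perp$ is a uniformly distributed isometry onto $(QU)^\perp$.

Suppose the algorithm names a vector $\mathbf u\notin QU$, either for a product or as its answer. Then $Q^T$ maps the component of $\mathbf u$ orthogonal to $QU$ to a uniformly distributed direction in $U^\perp$. We may generate this direction by projecting a new standard Gaussian matrix onto $U^\perp$. We add that matrix to $U$, after which $Q^T\mathbf u$ is a known element of $U$. If a product was requested, we also add $\hat AQ^T\mathbf u$ or $\hat A^TQ^T\mathbf u$ to $U$ and reveal its image under $Q$. This determines the reply.

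At most $n+1$ independent Gaussian matrices are used, and we may draw $n+1$ of them in advance. Let $Y\subset R^m$ be the span of their rows. The matrices with rows in $Y$ form a subspace invariant under $\hat A$ and $\hat A^T$. By induction on the number of products, the answer $\mathbf x'$ satisfies

$$Q^T\mathbf x'=\mathbf x_0\mathbf e_1^T+Z,$$

where $\mathbf x_0\in W$ and the rows of $Z$ lie in $Y$. Let $\Pi$ be the orthogonal projection onto $Y^\perp$. Multiplying $\hat{\mathbf b}-\hat AQ^T\mathbf x'$ on the right by $\Pi$ removes the term in $Z$. By (21), the residual is at least $\|\Pi\mathbf e_1\|/\Xi$.

The subspace $Y$ is uniformly distributed and has dimension at most $N_0(n+1)$. So the mean of $1-\|\Pi\mathbf e_1\|^2$ is at most $N_0(n+1)/m$. For large $m$ we have $\|\Pi\mathbf e_1\|\ge\frac12$ with probability at least $\frac34$. The algorithm succeeds with probability at least $\frac12$, and therefore $\varepsilon\ge1/(2\Xi)$. □

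## 5. Removing the parameters.

The dilated method needs no knowledge of the singular values in order to run, but it does need a good triple. We now show that a search finds one at a cost independent of the tolerance.

Let $\mathbf b\ne\mathbf 0$ and $\omega=\|A\mathbf b\|/\|\mathbf b\|$. For $j=1,2,\dots$, the *candidates of stage $j$* consist of a choice between $A$ and $-A$, together with powers of two

$$4^{-j}\le\tau/\omega\le4^j,\qquad2\le t\le2^j,\qquad4^{-j}\le\theta\le\tfrac12.$$

We go through the stages in order, and through the candidates of each stage in any order. For each candidate we run $12j2^j$ steps of (10) on the current residual equation, stopping early if a denominator vanishes. We then compute the true residual. If its norm has fallen by a factor of at least $2^j$, we accept the correction and use the same candidate again. If not, we discard the correction and take the next candidate. A candidate need not be admissible, since the formulas (10) make sense without that assumption.

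**THEOREM 7.** *For every real nonsingular $A$ and every $0<\varepsilon<1$, this procedure reaches relative residual $\varepsilon$ after at most*

$$C\nu\bigl(\log(1/\varepsilon)+\log^42\nu\bigr)$$

*products with $A$ or $A^T$, where $\nu=\nu(A)$ and $C$ is an absolute constant. It is deterministic, stores a fixed number of vectors, and uses no prior information about $A$.*

*Proof.* Let $J$ be the least integer with $2^J\ge36\nu$. We first show that stage $J$ has a candidate that is never rejected. Take the sign for which $L\ge|a|$, and a triple $(\tau_0,t,\theta)$ from (14) with $\Lambda\le2\nu\sigma$. By (4), $t\le2\nu$.

Since $\sigma\le\omega\le\|A\|$ and $\sigma\le\tau_0\le2\|A\|$, it follows from (16) that stage $J$ contains a value $\tau'\in[\tau_0,2\tau_0]$. It also contains a value $t'$ between $2\max(t,1)$ and $4\max(t,1)$. Let $\theta'$ be the least listed value with $\theta'\ge\theta t/t'$. Then $\tau'\ge\tau_0$, $t'\ge t$ and $t'\theta'\ge t\theta$, so $(\tau',t',\theta')$ is admissible.

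From $\theta'\le\max(2\theta t/t',4^{-J})$ and $t'\le2^J$ we get

$$1+\theta't'^2\le9(1+\theta t^2),\qquad1+t'^2\le17(1+t^2).$$

By (4), the new value of $\Lambda^2$ is at most $68$ times the old one. Hence $\mu_1\le36\nu\le2^J$. By (11), a run with this candidate multiplies the residual norm by at most $3\cdot2^Je^{-8J/3}\le2^{-J}$. The procedure therefore never passes stage $J$.

Stage $j$ has $O(j^3)$ candidates, and each is rejected at most once. Rejected runs thus cost $O(\sum_{j\le J}j^42^j)=O(\nu\log^42\nu)$ products. An accepted run in stage $j$ costs $O(j2^j)$ products and gains at least $j$ binary digits. Accepted runs thus cost $O(2^J(\log(1/\varepsilon)+J))$ products in all. □

## 6. Remarks and conclusions.

We first evaluate $\nu$ for some familiar classes.

1. Let $S=0$. Then $\nu$ is of order $\sqrt{\tau_0L}/\sigma$. This is $\sqrt\kappa$ in the definite case, and it is the classical rate for two intervals in the indefinite case. By (15), the order does not increase when a skew part of norm $O(\sqrt{\tau_0L})$ is added, provided that $\sigma$ keeps its order.

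2. Consider a discretization with mesh size $h$ for which $L$ is of order $h^{-2}$, $\|S\|=O(h^{-1})$, $|a|=O(1)$, and $\sigma$ is bounded away from zero. This is the usual situation for a fixed, uniquely solvable convection-diffusion-reaction equation. Then $\nu=O(h^{-1})$ by (15), even if $H$ is indefinite. The corresponding bound for the normal equations is $O(h^{-2})$.

3. Let $F(A)$ lie in the sector $|\arg z|\le\psi$, where $0<\psi<\pi/2$. The choice $t=2\tan\psi$, $\theta=\frac12$ is admissible and gives $\nu\le7\sqrt\kappa/\cos\psi$. For fixed $\psi$, algorithms without the transpose need order $\kappa^{\pi/(2\pi-2\psi)}$ products in the worst case, even on complex normal matrices with spectrum in this sector [5]. That exponent exceeds $\frac12$. On this class a three-term recursion is therefore faster than full GMRES by a power of $\kappa$.

4. Let $F(A)$ be a disk centered at the origin. Then $\nu\ge\kappa/2$, and Theorem 6 recovers the order of the lower bound in [11]. Here the normal equations cannot be improved by more than a constant factor.

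Estimate (12) shows a benefit of using a true conjugate gradient method. If only a few singular values are very small, they enter the number of steps through their logarithms, and the rate is set by the remaining ones. No change of parameters is needed for this. Since $A$ is arbitrary, it may also stand for a matrix that has already been preconditioned.

The results have limits. The constants are far from sharp, and we have not studied rounding errors or run experiments. Optimality is in the worst case over $\mathcal C(A)$, and GMRES can be much faster on a particular matrix. The search of § 5 restarts, so it is a sequence of three-term iterations and not a single one. A complex system can be written as a real one of twice the order. Its field of values is then replaced by the convex hull of that set and its reflection in the real axis, and our lower bound refers to this larger set.

## 7. Summary.

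We have shown that every real nonsingular system can be embedded in one four times as large for which a computable three-term conjugate gradient method exists and no auxiliary solves are needed. Its convergence is governed by a number $\nu$ between $\sqrt{\kappa/2}$ and $4\kappa$. For $\nu\ge100$ and tolerances at most $1/\nu$, no algorithm based on products with the matrix and its transpose improves on it by more than a constant factor, in the worst case over the matrices with the given bounds on the field of values and the smallest singular value. The parameters can be found during the iteration at a cost that does not depend on the tolerance.

## REFERENCES

[1] O. AXELSSON AND G. LINDSKOG, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[2] P. BORWEIN AND T. ERDÉLYI, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

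[3] J. H. BRAMBLE AND J. E. PASCIAK, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988), pp. 1–17.

[4] Z. CAI, R. LAZAROV, T. A. MANTEUFFEL AND S. F. MCCORMICK, *First-order system least squares for second-order partial differential equations: Part I*, SIAM J. Numer. Anal., 31 (1994), pp. 1785–1799.

[5] C. CHEN, E. N. W. EPPERLY, M. W. MAHONEY, R. A. MEYER AND J. URSCHEL, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[6] L. CHEN AND J. WEI, *Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations*, arXiv:2303.09009, 2023.

[7] Y. CHEN, G. LAN AND Y. OUYANG, *Accelerated schemes for a class of variational inequalities*, Math. Program., 165 (2017), pp. 113–149.

[8] S. CHEWI, J. DE DIOS PONT, J. LI, C. LU AND S. NARAYANAN, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

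[9] P. CONCUS AND G. H. GOLUB, *A generalized conjugate gradient method for nonsymmetric systems of linear equations*, Technical Report STAN-CS-76-535, Stanford University, 1976.

[10] P. CONCUS, G. H. GOLUB AND D. P. O'LEARY, *A generalized conjugate gradient method for the numerical solution of elliptic partial differential equations*, in Sparse Matrix Computations, J. R. Bunch and D. J. Rose, eds., Academic Press, New York, 1976, pp. 309–332.

[11] M. DEREZIŃSKI, E. N. EPPERLY AND R. A. MEYER, *The matrix-vector complexity of $Ax=b$*, in Proc. 39th Conference on Learning Theory, PMLR 336, 2026, pp. 1737–1770.

[12] M. DIAB, A. FROMMER AND K. KAHL, *A flexible short recurrence Krylov subspace method for matrices arising in the time integration of port-Hamiltonian systems and ODEs/DAEs with a dissipative Hamiltonian*, BIT, 63 (2023).

[13] V. FABER AND T. A. MANTEUFFEL, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

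[14] ———, *Orthogonal error methods*, SIAM J. Numer. Anal., 24 (1987), pp. 170–187.

[15] Y. SAAD, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, Philadelphia, 2003.

[16] Y. SARANTOPOULOS, *Bounds on the derivatives of polynomials on Banach spaces*, Math. Proc. Cambridge Philos. Soc., 110 (1991), pp. 307–312.

[17] O. WIDLUND, *A Lanczos method for a class of nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 15 (1978), pp. 801–812.
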